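\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\reach}{\operatorname{reach}}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Threshold for Recovering the Topology\\ of Multivariate Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The jumps of a multivariate signal cut its domain into regions. If the jump set has positive $\mu$-reach, its location and its homology are known to be estimable from noisy data. We ask when the whole partition can be recovered up to ambient isotopy, with all its interfaces and multiple points. In every dimension $d\geq2$, this is possible if and only if $\mu>1/\sqrt2$. Above this threshold, an explicit estimator is carried onto the true partition by an isotopy that moves points by $O((\log n/n)^{1/d})$. At or below it, no sample size determines even the homeomorphism type of the jump set. The main step is a Reifenberg theorem with junctions and with an optimal constant: for $\mu>1/\sqrt2$, a partition whose boundary has positive $\mu$-reach is a bi-H\"older image of a smooth partition whose only singularities are those of a generic foam.
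\end{abstract}

\section*{Introduction}
Consider a signal $f:[0,1]^d\to\R$, $d\geq 2$, observed on the grid $\{1/N,\dots,1\}^d$ of $n=N^d$ points:
\begin{equation}
X_i=f(x_i)+\sigma\varepsilon_i,\qquad 1\leq i\leq n,
\label{eq:model}
\end{equation}
where $\sigma>0$ and the $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables. The set $D_f$ of discontinuities of $f$ divides the domain into regions. In images of tissues, polycrystals or foams, one wants to know how these regions fit together: which of them touch, where three or four of them meet, and how the interfaces are embedded.

Jump regression has mostly dealt with the location of $D_f$. The minimax theory of \citet{KT} concerns boundaries that are graphs of functions. The methods described by \citet{Qiu} allow junctions, but their guarantees exclude neighbourhoods of them. Recent work treats boundaries with corners \citep{KimOhn} and variational estimators \citep{GVD}. Our starting point is \citet{Henneuse}, who assumes only that $D_f$ has positive $\mu$-reach for some $\mu\in(0,1]$. This allows corners and multiple points. He estimates $D_f$ in Hausdorff distance at the rate $(\log n/n)^{1/d}$ and recovers its homology groups. These two results do not identify the multiple points themselves. For instance, a window with four panes and a wall of four slightly staggered bricks are close in Hausdorff distance and have the same homology, but their junctions differ.

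Geometric inference has a similar gap. Under a $\mu$-reach condition one can recover the homotopy type of a compact set \citep{CCL,Kim} and the isotopy type of its offsets \citep{CCLiso}. Homotopy types are also recovered for planar partitions by \citet{SKM}. Reconstruction of the set itself up to homeomorphism is known under assumptions that prescribe its local structure: smooth surfaces \citep{ACDL}, Lipschitz surfaces \citep{BO} and metric graphs \citep{Graph}. Likewise, the stratification theory of \citet{AB} starts from a union of smooth manifolds.

Theorems that derive local structure from a metric condition come from geometric measure theory. \citet{Reifenberg} showed that a set which is close to a plane at every point and scale is a topological manifold. \citet{DDT} extended this to sets in $\R^3$ that are close to the soap film cones classified by \citet{Taylor}. Both results are perturbative, since the relative distance to a model must be below a small constant.

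\subsection*{Contribution}
We show that the topology of the jump set undergoes a sharp transition at $\mu=1/\sqrt2$, in every dimension.
\begin{itemize}
\item For $\mu>1/\sqrt2$, any sufficiently fine Hausdorff approximation of the jump set yields a smooth partition that is ambient isotopic to the true one (Theorem~\ref{thm:main}). We assume no smoothness, no local model and no separation between junctions. The local structure of a foam, that is, the topological form of Plateau's laws, is part of the conclusion.
\item In model \eqref{eq:model}, the isotopy type of the partition can therefore be recovered when $\mu>1/\sqrt2$ (Theorem~\ref{thm:stat}). It cannot when $\mu\leq1/\sqrt2$ (Theorem~\ref{thm:imp}).
\item Above the threshold, multiple points of every order are located at the rate $(\log n/n)^{1/d}$, which is minimax for junctions of positive dimension. At or below it, triple points can still be located but quadruple points cannot.
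\end{itemize}
To our knowledge, Theorem~\ref{thm:main} is the first isotopic reconstruction theorem for singular hypersurfaces under a $\mu$-reach condition. It is deterministic and applies equally to point clouds.

Section~\ref{sec:frame} sets out the assumptions. Section~\ref{sec:rec} gives the reconstruction procedure and the geometric theorem. Section~\ref{sec:iso} treats the inference of the isotopy type, and Section~\ref{sec:mult} the estimation of multiple points. All proofs are in the appendix.

\section{Framework}
\label{sec:frame}
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $d_K$ for the distance function to a closed set $K$, and $d_H$ for the Hausdorff distance. For $x\notin K$, let
$$\mathcal N_K(x)=\left\{\frac{x-p}{|x-p|}:\ p\in K,\ |x-p|=d_K(x)\right\}.$$
The generalized gradient $\nabla_K(x)$ is the point of least norm in the convex hull of $\mathcal N_K(x)$. In particular,
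\begin{equation}
\langle\nabla_K(x),\nu\rangle\geq|\nabla_K(x)|^2\qquad\text{for all }\nu\in\mathcal N_K(x).
\label{eq:grad}
\end{equation}
Following \citet{CCL}, $\reach_\mu(K)\geq R$ means that $|\nabla_K(x)|\geq\mu$ whenever $0<d_K(x)<R$. On the bisector of a planar corner of angle $\vartheta\leq\pi$, one has $|\nabla_K|=\sin(\vartheta/2)$. The value $\mu=1/\sqrt2$ thus corresponds to a right angle.

The \emph{regions} $M_1,M_2,\dots$ of a nonempty compact set $K$ are the connected components of $\R^d\setminus K$. For $k\geq 2$, the set of \emph{multiple points of order $k$} is
$$T_k(K)=\left\{x:\ x\in\overline{M_i}\text{ for at least $k$ indices }i\right\}.$$
We call $K$ \emph{separating} if $T_2(K)=K$. A separating set has empty interior. If it has positive $\mu$-reach, it has a finite number $m$ of regions (Lemma~\ref{lmm:cores}).

Fix $\mu\in(0,1]$, $R>0$, $l>0$ and a nondecreasing function $\omega\geq0$ with $\omega(0+)=0$. The class $\F=\F_d(\omega,\mu,R,l)$ consists of the signals for which $D_f$ is a separating compact set whose regions satisfy the following assumptions.
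\begin{itemize}
\item \textbf{A1.} If $x,y\in[0,1]^d$ lie in the same region, then $|f(x)-f(y)|\leq\omega(|x-y|)$. We write $f_i$ for the continuous extension of $f|_{M_i}$ to the boundary of $M_i$.
\item \textbf{A2.} For each $x\in D_f$, we have $f(x)=f_i(x)$ for some $i$ with $x\in\overline{M_i}$.
\item \textbf{A3.} $\reach_\mu(D_f)\geq R$, and $D_f$ is at distance at least $R$ from the boundary of $[0,1]^d$.
\item \textbf{A4.} For each $x\in D_f$, there are $i,j$ with $x\in\overline{M_i}\cap\overline{M_j}$ and $|f_i(x)-f_j(x)|>l$.
\end{itemize}
These are the assumptions of \citet{Henneuse}, apart from the margin in \textbf{A3}, which we add to avoid boundary effects.

We now describe the local models. For $1\leq k\leq d+1$, let $e_1,\dots,e_k\in\R^d$ be the vertices of a regular simplex centred at the origin. Let $\mathcal Y_k$ be the partition of $\R^d$ into the $k$ cones $\{x:\langle x,e_i\rangle=\max_j\langle x,e_j\rangle\}$. In $\R^3$, the interfaces of $\mathcal Y_2$, $\mathcal Y_3$ and $\mathcal Y_4$ are the three soap film cones: the plane, the Y and the tetrahedral cone.

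\begin{defi}
Closed sets $V_1,\dots,V_m$ covering $\R^d$ form a \textbf{smooth simple partition} if every point has a smooth chart that sends it to the origin and sends the sets $V_i$ containing it to the cones of some $\mathcal Y_k$. An \textbf{ambient isotopy} is a continuous family $(\Phi_s)_{0\leq s\leq1}$ of homeomorphisms of $\R^d$, all equal to the identity outside a fixed compact set, with $\Phi_0=\mathrm{id}$.
\end{defi}

For $k\geq2$, each cone of $\mathcal Y_k$ has $k-1$ facets, whose inner unit normals have pairwise inner products $1/2$. The smallest value of $|\nabla_K|$ for this model is therefore
$$\mu_k=\sqrt{\frac{k}{2(k-1)}}>\frac1{\sqrt2}.$$
So the condition $\mu>1/\sqrt2$ leaves room for all these junctions, in every dimension. Appendix~\ref{app:mult} gives compact examples.

\section{Reconstruction of the partition}
\label{sec:rec}
Let $\mu>1/\sqrt2$, and suppose that we are given a compact set $P$ and a number $r>0$ with $d_H(P,K)\leq r$. Put
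$$\tau=\frac{2-\mu^{-2}}{100},\qquad t_0=\frac r\tau,$$
and fix a smooth probability density $\varphi$ supported in the unit ball of $\R^d$. The procedure has two steps.
\begin{enumerate}
\item Intersect each connected component of $\{d_P>r\}$ with $\{d_P\geq t_0\}$. Let $A_1,\dots,A_{\hat m}$ be the nonempty sets obtained.
\item Assign each point to the nearest $A_i$, after smoothing the squared distances:
$$\hat q_i(x)=\int d_{A_i}(x+ry)^2\varphi(y)\,dy,\qquad \hat V_i=\Big\{x:\ \hat q_i(x)=\min_j\hat q_j(x)\Big\}.$$
\end{enumerate}
The construction is a smoothed form of the skeleton by influence zones of mathematical morphology. \citet{SS} use such Voronoi diagrams of eroded regions to compute multiphase flows. Our main theorem shows that it gives the exact topology.

\begin{thm}
\label{thm:main}
Let $\mu\in(1/\sqrt2,1]$ and let $K\subset\R^d$ be a separating compact set with $\reach_\mu(K)\geq R$. Suppose that $d_H(P,K)\leq r\leq\tau R/2$. Then $\hat m=m$ and $(\hat V_i)$ is a smooth simple partition. After relabelling, there is an ambient isotopy $(\Phi_s)$ such that
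$$\Phi_1(\hat V_i)=\overline{M_i}\quad\text{for all }i,\qquad \sup_{s,x}|\Phi_s(x)-x|\leq Cr.$$
Moreover, $\Phi_1$ and $\Phi_1^{-1}$ are H\"older continuous on bounded sets. The constant $C$ and the H\"older exponent depend only on $d$ and $\mu$.
\end{thm}

The sampling condition $r\leq(2-\mu^{-2})R/200$ does not involve the dimension. The theorem also has purely geometric consequences.

\begin{crl}
\label{crl:geo}
Let $\mu>1/\sqrt2$ and let $K$ be a separating compact set with $\reach_\mu(K)\geq R$.
\begin{enumerate}
\item[(i)] Near each point of $K$, the closed regions are the image of some $\mathcal Y_k$ under a bi-H\"older homeomorphism, where $2\leq k\leq d+1$ and $\mu\leq\mu_k$.
\item[(ii)] If $\mu>\sqrt3/2$, then $K$ is a locally flat topological hypersurface.
\item[(iii)] If $K'$ satisfies the same assumptions and $d_H(K,K')\leq\tau R/2$, then $K$ and $K'$ are ambient isotopic. In particular, the jump sets of $\F$ have finitely many isotopy types.
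\end{enumerate}
\end{crl}

Neither constant can be lowered. Statements (i) and (iii) fail at $\mu=1/\sqrt2$, the latter for any positive bound on $d_H(K,K')$ (Appendix~\ref{app:imp}). Triple junctions occur for every $\mu<\sqrt3/2$ (Appendix~\ref{app:mult}).

Here is the idea of the proof, which is given in Appendix~\ref{app:main}. Erode every region by $t$. The eroded regions are at least $2t$ apart, and every point is within $t/\mu<\sqrt2\,t$ of one of them. Hence, at a point of their Voronoi diagram, the directions to the nearest eroded regions are pairwise obtuse, and the diagram is simple. Obtuse directions play the same role in the packing bound of \citet{Rankin} and in the regular maps of \citet{Perelman}.

The difficulty is the limit $t\to0$. The diagrams are isotopic to one another and converge to $K$, but the limit of the isotopies could collapse distinct points. To prevent this, we lift the diagram to the upper half-space by placing a hemisphere of radius slightly less than $\sqrt2\,t$ over each point of the eroded regions. The set above the hemispheres is convex for the hyperbolic metric, as in \citet{EM}. It has one curved face per region, its dihedral angles are acute, and it shrinks as $t$ grows. We let its boundary push the points, in a regularized form of the sweeping process of \citet{Moreau}. Acuteness keeps each point on its faces. Convexity, together with a small vertical drift, makes hyperbolic distances contract as $t$ grows. Running the flow towards $t=0$ then separates any two points.

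\section{Isotopy inference}
\label{sec:iso}
We apply the procedure to a version of the histogram difference estimator of \citet{Henneuse}. Let $h\geq1/N$ with $1/h$ an integer, and divide $(0,1]^d$ into half-open cubes of side $h$. For each cube, compute the average of the $X_i$ observed in it. Put $r=4\sqrt d\,h/\mu$. Let $P$ be the set of cube centres $x$ for which two cubes contained in $B(x,r)$ have averages differing by at least $l/2$.

Let $(\hat V_i)$ be the partition built from $P$ and $r$ in Section~\ref{sec:rec}. Let $\hat T_k$ be the set of points lying in at least $k$ of the $\hat V_i$, and put $\hat D_f=\hat T_2$. If $P$ is empty, all these estimators are taken to be empty.

\begin{thm}
\label{thm:stat}
Let $\mu>1/\sqrt2$. Suppose that $r\leq\tau R/2$ and $\omega(2r)\leq l/8$. For every $f\in\F$, with probability at least
$$1-2n\exp\left(-\frac{l^2nh^d}{2^{d+7}\sigma^2}\right),$$
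the number of regions is estimated correctly and there is an ambient isotopy, moving no point by more than $C(d,\mu)h$, that carries each $\hat V_i$ onto $\overline{M_i}$ after relabelling. It carries $\hat D_f$ onto $D_f$ and each $\hat T_k$ onto $T_k(D_f)$.
\end{thm}

The proof is in Appendix~\ref{app:stat}. Every topological feature of the partition is thus recovered at once: the adjacency of the regions, the homeomorphism type of each interface, the number of vertices, and the knotting of the junction curves. For a fixed small $h$, the error probability decays exponentially in $n$. The next result, proved in Appendix~\ref{app:imp}, shows that the condition on $\mu$ is necessary.

\begin{thm}
\label{thm:imp}
Let $\mu\leq1/\sqrt2$ and $R\leq1/25$. For every $n$ there are $f,g\in\F$ that give the same law to the observations, such that $D_f$ and $D_g$ are not homeomorphic, $T_4(D_f)\neq\emptyset$ and $T_4(D_g)=\emptyset$. Consequently, for every $n$ and every estimator $\tilde D$,
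$$\sup_{f\in\F}\mathbb P\left(\tilde D\text{ is not homeomorphic to }D_f\right)\geq\frac12.$$
\end{thm}

The grid plays no essential role here, since the two signals can be taken arbitrarily close in $L^2$.

\section{Multiple points estimation}
\label{sec:mult}
The sets $T_k(D_f)$ may be empty. We therefore use the loss $\bar d_H=\min(d_H,1)$, set to $1$ if exactly one of the two sets is empty and to $0$ if both are. From now on, choose $h=h_n\asymp(\log n/n)^{1/d}$ with $l^2nh_n^d\geq2^{d+8}\sigma^2\log n$. The error probability in Theorem~\ref{thm:stat} is then at most $2/n$, which gives the following bound.

\begin{crl}
\label{crl:rate}
If $\mu>1/\sqrt2$, then
$$\sup_{f\in\F}\mathbb E\left[\max_{k\geq2}\bar d_H\left(\hat T_k,T_k(D_f)\right)\right]\lesssim(\log n/n)^{1/d}.$$
\end{crl}

Junctions are thus located as accurately as the jump set itself. This rate cannot be improved for junctions of positive dimension.

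\begin{prp}
\label{prp:lower}
Let $2\leq k\leq d$ and $\mu<\mu_k$, and let $R$ be small enough in terms of $d$, $k$ and $\mu$. Then
$$\inf_{\tilde T}\sup_{f\in\F}\mathbb E\left[\bar d_H\left(\tilde T,T_k(D_f)\right)\right]\gtrsim(\log n/n)^{1/d}.$$
For $k=d+1$, the same holds with $n^{-1/d}$ on the right-hand side.
\end{prp}

Under the conditions of Theorem~\ref{thm:imp}, the minimax risk for $T_4(D_f)$ is at least $1/2$ for every $n$. Triple points, in contrast, can be estimated for every $\mu$. Form the sets $A_i$ of Section~\ref{sec:rec} with $t_0$ replaced by $4r$, and let
$$\tilde T_3=\{x:\ d_{A_i}(x)\leq5r/\mu\text{ for at least three indices }i\}.$$

\begin{prp}
\label{prp:triple}
For every $\mu\in(0,1]$,
$$\sup_{f\in\F}\mathbb E\left[\bar d_H\left(\tilde T_3,T_3(D_f)\right)\right]\lesssim(\log n/n)^{1/d}.$$
\end{prp}

Both propositions are proved in Appendix~\ref{app:mult}.

\section{Conclusion}
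For Hausdorff estimation of the jump set, the parameter $\mu$ affects only the constant in the rate. For topological questions, it decides what can be learned. The location of the jumps, their homology and their triple points are estimable for every $\mu>0$. The quadruple points and the isotopy type of the partition are estimable exactly when $\mu>1/\sqrt2$.

Some questions remain. For the isolated vertices ($k=d+1$), our upper and lower bounds differ by a factor $(\log n)^{1/d}$. We have not optimized the H\"older exponent or the constant $\tau$, which is too conservative for practical use. Finally, we have not treated jump sets that reach the boundary of the domain.

\appendix
\section{Proof of Theorem \ref{thm:main} and Corollary \ref{crl:geo}}
\label{app:main}
Throughout, $K$ is a separating compact set with $\reach_\mu(K)\geq R$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\mu$ (and on the fixed mollifiers). For $0<t<R$, put
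$$M_i(t)=\{x\in M_i:\ d_K(x)\geq t\},\qquad\rho_i(x,t)=d_{M_i(t)}(x).$$

\subsection{Eroded regions}
The first two lemmas hold for every $\mu>0$. Lemma~\ref{lmm:cores} is standard; compare \citet[Lemma 3.1]{CCLT}.

\begin{lmm}
\label{lmm:cores}
There are finitely many regions. For $0<s\leq t<R$, the sets $M_i(t)$ are closed, nonempty and connected, and:
\begin{enumerate}
\item[(a)] $\rho_i(x,t)\leq t/\mu$ for $x\in\overline{M_i}$;
\item[(b)] $0\leq\rho_i(x,t)-\rho_i(x,s)\leq(t-s)/\mu$ for all $x$;
\item[(c)] $|p-p'|\geq2t$ for $p\in M_i(t)$, $p'\in M_j(t)$ and $i\neq j$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $0<\mu'<\mu$. By \eqref{eq:grad}, the upper semicontinuity of $\mathcal N_K$ and a partition of unity, there is a smooth vector field $Y$ on $\{0<d_K<R\}$ with $|Y|\leq1$ and $\langle Y(x),\nu\rangle\geq\mu'$ for all $\nu\in\mathcal N_K(x)$. The right derivative of $d_K$ along $Y$ is $\min_\nu\langle Y,\nu\rangle\geq\mu'$. Following $Y$ until $d_K=t$ gives a continuous retraction of $M_i$ onto $M_i(t)$ that moves $x$ by at most $(t-d_K(x))_+/\mu'$. So $M_i(t)$ is nonempty and connected, and letting $\mu'\to\mu$ gives (a) and (b). For (c), note that the segment $[p,p']$ meets $K$.

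Exactly one region is unbounded. Each of the others contains an open ball of radius $R/2$ inside the convex hull of $K$, so they are finitely many.
\end{proof}

\begin{lmm}
\label{lmm:labels}
Suppose that $d_H(P,K)\leq r$, $t_0>3r$ and $t_0+r<R$. Then $\hat m=m$ and, after relabelling,
$$M_i(t_0+r)\subset A_i\subset M_i(t_0-r).$$
\end{lmm}
\begin{proof}
We have $|d_P-d_K|\leq r$. So each component of $\{d_P>r\}$ avoids $K$ and lies in a single region. The set $M_i\cap\{d_P\geq t_0\}$ lies between $M_i(t_0+r)$ and $M_i(t_0-r)$. The former is nonempty. The latter is connected and contained in $\{d_P>r\}$. Hence the sets $A_i$ are exactly the sets $M_i\cap\{d_P\geq t_0\}$.
\end{proof}

\subsection{Smoothed diagrams at one scale}
From now on $\mu>1/\sqrt2$. Put
$$a=1/\mu,\qquad b=2-50\tau,\qquad\kappa=5\tau.$$
Then $a^2=2-100\tau$, $0<\tau\leq1/100$ and $b-a\sqrt b\geq(b-a^2)/2=25\tau$. Expanding the products gives
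\begin{equation}
b-(a+3\tau)^2\geq2\kappa,\qquad2(1-2\tau)^2-b\geq\kappa,\qquad b-(\sqrt b+6\tau)(a+3\tau)\geq2\kappa.
\label{eq:constants}
\end{equation}

For $0<t\leq R/2$, a \emph{$t$-system} is a family $(w_i)_{i\leq m}$ of functions $w_i=bt^2-q_i$, where each $q_i$ is an average of functions
$$x\mapsto\int d_A(x+\tau ty)^2\varphi(y)\,dy,\qquad A\text{ closed},\quad M_i((1+\tau)t)\subset A\subset M_i((1-\tau)t).$$
These functions are smooth, and convex combinations of $t$-systems are $t$-systems. By Lemma~\ref{lmm:labels}, $(bt_0^2-\hat q_i)_i$ is a $t_0$-system. For a $t$-system we write
$$w=\max_iw_i,\qquad\xi_i=w-w_i,\qquad v_i=\tfrac12\nabla w_i,\qquad J=\{i:\ \xi_i\leq\kappa t^2\}.$$
An index $i$ is \emph{active} at $x$ if $\xi_i(x)=0$. The \emph{cells} of the system are the sets $\{\xi_i=0\}$.

\begin{lmm}
\label{lmm:system}
Every $t$-system has the following properties.
\begin{enumerate}
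\item[(a)] $2\kappa t^2\leq w\leq2t^2$. In particular, $w_i\geq\kappa t^2$ for $i\in J$.
\item[(b)] If $w_i(x)\geq0$, then $\rho_i(x,t)$, $|v_i(x)|$ and all the distances $d_A(x+\tau ty)$ with $A$ as above and $|y|\leq1$ are at most $(\sqrt b+6\tau)t\leq2t$.
\item[(c)] For all $x,x'$, we have $2\langle v_i(x),x'-x\rangle\leq|x-x'|^2+w_i(x')-w_i(x)$.
\item[(d)] At every point, the matrix $\Gamma=(\langle v_i,v_j\rangle+w)_{i,j\in J}$ has nonpositive off-diagonal entries, and
$$\langle\alpha,\Gamma\alpha\rangle\geq2\kappa t^2\|\alpha\|_1^2\qquad\text{for all }\alpha\in\R^J.$$
\end{enumerate}
\end{lmm}
\begin{proof}
By Lemma~\ref{lmm:cores}(b),
\begin{equation}
|d_A(x+\tau ty)-\rho_i(x,t)|\leq(1+a)\tau t\leq3\tau t.
\label{eq:osc}
\end{equation}
Every $x$ lies in some $\overline{M_i}$. There $q_i(x)\leq(a+3\tau)^2t^2$, so \eqref{eq:constants} gives (a).

For almost every $z$ we have $-\frac12\nabla d_A^2(z)=p-z$, where $p$ is the point of $A$ nearest to $z$. Thus $v_i(x)$ is an average of vectors $p-z$ with $|z-x|\leq\tau t$ and $p\in M_i((1-\tau)t)$, and $q_i(x)$ is the average of their squared norms. If $q_i(x)\leq bt^2$, then \eqref{eq:osc} gives $\rho_i(x,t)\leq(\sqrt b+3\tau)t$, and (b) follows.

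The function $|z|^2-d_A(z)^2$ is a supremum of affine functions. Hence $w_i+|\cdot|^2$ is convex, which is (c).

For (d), let $i\neq j$. Let $p-z$ and $p'-z'$ be vectors occurring in the averages $v_i$ and $v_j$. By Lemma~\ref{lmm:cores}(c), they are at distance at least $2(1-2\tau)t$ from each other. So
$$\langle p-z,p'-z'\rangle\leq\tfrac12|p-z|^2+\tfrac12|p'-z'|^2-2(1-2\tau)^2t^2.$$
Averaging and using \eqref{eq:constants}, we get $\langle v_i,v_j\rangle\leq-\frac12(w_i+w_j)-\kappa t^2$. For distinct $i,j\in J$, this gives $\Gamma_{ij}\leq\frac12(\xi_i+\xi_j)-\kappa t^2\leq0$. Replacing each $\alpha_i$ by $|\alpha_i|$ therefore cannot increase the quadratic form, and
\[
\langle\alpha,\Gamma\alpha\rangle\geq\Big|\sum_i|\alpha_i|v_i\Big|^2+w\|\alpha\|_1^2\geq2\kappa t^2\|\alpha\|_1^2.\qedhere
\]
\end{proof}

\begin{lmm}
\label{lmm:first}
The cells of a $t$-system form a smooth simple partition. The cells of any two $t$-systems are related by a smooth ambient isotopy that moves points by at most $Ct$.
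\end{lmm}
\begin{proof}
Let $I$ be the set of active indices at a point. Lemma~\ref{lmm:system}(d) gives
\begin{equation}
\Big|\sum_{i\in I}\alpha_iv_i\Big|^2\geq2\kappa t^2\|\alpha\|_1^2\qquad\text{whenever }\sum_{i\in I}\alpha_i=0.
\label{eq:affine}
\end{equation}
So $x\mapsto(w_i(x))_{i\in I}$ is a submersion into $\R^I/\R(1,\dots,1)$ near this point, and $|I|\leq d+1$. No other index is active nearby. Completing the submersion to a chart turns the cells into the cones of $\mathcal Y_{|I|}$.

Let $(w_i^u)$, $0\leq u\leq1$, be the linear interpolation between two $t$-systems. Where $w_i^u\geq0$, Lemma~\ref{lmm:system}(b) gives $|\partial_uw_i^u|\leq4t^2$. Consider a point $(x,u)$ with active set $I$, and a small neighbourhood of it in which no other index is active. By \eqref{eq:affine}, on this neighbourhood there is a smooth field $Y$ with $|Y|\leq Ct$ such that
$$\partial_uw_i^u+\langle Y,\nabla w_i^u\rangle\quad\text{takes the same value for all }i\in I.$$
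Indeed, one can take the solution of least norm, which is $0$ if $|I|=1$.

Glue these fields with a locally finite partition of unity. The result can be taken compactly supported, because two indices can be active only where $d_K\leq2t$. Near any given point, its flow preserves the differences $w_i^u-w_j^u$ between indices that are active at that point. The active set is therefore locally constant along trajectories, hence constant. This flow is the required isotopy.
\end{proof}

\subsection{A flow across scales}
Fix a smooth probability density $\psi$ supported in $[-1,1]$. For $0<t\leq t_0$, define
\begin{equation}
w_i(x,t)=bt^2-\iint\rho_i\big(x+\tau ty,(1+\tau u)t\big)^2\varphi(y)\psi(u)\,dy\,du.
\label{eq:family}
\end{equation}
For each $t$ this is a $t$-system, whose cells we denote by $V_i(t)$. The functions $w_i$ are smooth in $(x,t)$. Wherever $w_i\geq0$,
\begin{equation}
\partial_tw_i\geq4\kappa t,\qquad|Dw_i|\leq Ct,\qquad|D^2w_i|\leq C,
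\label{eq:derivatives}
\end{equation}
where $D$ denotes differentiation in $(x,t)$.

For the first bound, the function $t\mapsto\rho_i(x+\tau ty,(1+\tau u)t)$ is $(a+3\tau)$-Lipschitz by Lemma~\ref{lmm:cores}(b). Its value is at most $(\sqrt b+6\tau)t$, so the last inequality in \eqref{eq:constants} applies. For the other two bounds, take the arguments of $\rho_i$ as variables of integration and differentiate the kernel. Each derivative costs a factor $C/t$, and $\rho_i^2\leq4t^2$ on the support. It follows that the positive parts of the $w_i$, and hence $w$, are locally Lipschitz in $(x,t)$ with gradient at most $Ct$.

We now define a vector field through a quadratic program, of the kind used with barrier functions in control theory \citep{Ames}. Let $\eta\in(0,1)$ be a small parameter. Until it is fixed, the constants do not depend on it. At a point $(x,t)$, put
$$\beta_i=\partial_tw_i-\kappa w/t\in[2\kappa t,Ct],\qquad i\in J.$$
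By Lemma~\ref{lmm:system}(d), the function
$$\alpha\mapsto\langle\alpha,\Gamma\alpha\rangle-\Big\langle\alpha,\beta-\frac{\xi}{\eta t}\Big\rangle$$
has a unique minimizer $\alpha$ on $[0,\infty)^J$. It satisfies
\begin{equation}
\zeta:=2\Gamma\alpha-\beta+\frac\xi{\eta t}\in[0,\infty)^J,\qquad\alpha_i\zeta_i=0\quad\text{for all }i\in J.
\label{eq:kkt}
\end{equation}
Set $\alpha_i=0$ for $i\notin J$, and define
$$\lambda=\sum_i\alpha_i,\qquad Z=-\sum_i\alpha_iv_i.$$
Since $\langle Z,\nabla w_i\rangle=-2(\Gamma\alpha)_i+2\lambda w$, we have
\begin{equation}
\partial_tw_i+\langle Z,\nabla w_i\rangle=\Big(2\lambda+\frac\kappa t\Big)w-\zeta_i+\frac{\xi_i}{\eta t},\qquad i\in J.
\label{eq:transport}
\end{equation}
In what follows, a prime marks a quantity evaluated at a second point, and a dot denotes a derivative in $t$ along a trajectory.

\begin{lmm}
\label{lmm:field}
If $\eta=\eta(d,\mu)$ is small enough, then $\alpha$ and $Z$ are continuous on $\R^d\times(0,t_0]$ and the following hold.
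\begin{enumerate}
\item[(a)] $|Z|\leq C$, $Z$ vanishes where $d_K(x)\geq3t$, and $Z(\cdot,t)$ is $C/(\eta t)$-Lipschitz.
\item[(b)] For any two points $(x,t)$ and $(x',t)$,
$$\langle\alpha-\alpha',\xi-\xi'\rangle\leq\frac\kappa{2t}|x-x'|^2.$$
\item[(c)] Along any solution of $\dot x=Z(x,t)$, the set of active indices is constant and $\dot w=(2\lambda+\kappa/t)w$.
\end{enumerate}
\end{lmm}
\begin{proof}
\emph{Bounds at one point.} By \eqref{eq:kkt},
$$4\kappa t^2\lambda^2\leq2\langle\alpha,\Gamma\alpha\rangle\leq\langle\alpha,\beta\rangle\leq Ct\lambda.$$
Hence $\lambda\leq C/t$ and $|Z|\leq C$. If $\alpha_i>0$, then $\xi_i/(\eta t)=\beta_i-2(\Gamma\alpha)_i\leq Ct$. So, for small $\eta$,
\begin{equation}
\alpha_i>0\quad\Longrightarrow\quad\xi_i\leq C\eta t^2\leq\kappa t^2/2.
\label{eq:support}
\end{equation}
If $x\in M_i$ and $d_K(x)\geq3t$, then $J=\{i\}$ by Lemma~\ref{lmm:system}(b), and $v_i=0$. So $Z=0$ there.

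\emph{Two nearby points.} By \eqref{eq:derivatives} and \eqref{eq:support}, there is $\delta>0$, independent of $\eta$, with the following property. If $(x',t')$ is within $\delta t$ of $(x,t)$, then every index in
$$S=\{i:\ \alpha_i>0\text{ or }\alpha_i'>0\}$$
belongs to $J\cap J'$, and satisfies $w_i>0$ on the segment between the two points. Restrict all vectors and matrices to $S$. By \eqref{eq:kkt}, $\langle\alpha-\alpha',\zeta-\zeta'\rangle\leq0$. Together with Lemma~\ref{lmm:system}(d), this gives
\begin{equation}
4\kappa t^2\|\alpha-\alpha'\|_1^2+\Big\langle\alpha-\alpha',\frac\xi{\eta t}-\frac{\xi'}{\eta t'}\Big\rangle\leq\|\alpha-\alpha'\|_1\,\big\|2(\Gamma-\Gamma')\alpha'-(\beta-\beta')\big\|_\infty.
\label{eq:compare}
\end{equation}
By \eqref{eq:derivatives}, the last norm is at most $C(|x-x'|+|t-t'|)$, and $\|\xi/t-\xi'/t'\|_\infty$ satisfies the same bound. Hence
$$\|\alpha-\alpha'\|_1\leq\frac{C}{\eta t^2}\big(|x-x'|+|t-t'|\big).$$
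This proves the continuity of $\alpha$ and $Z$ and the Lipschitz bound in (a).

For $t=t'$, inequality \eqref{eq:compare} also gives
$$\langle\alpha-\alpha',\xi-\xi'\rangle\leq\eta t\sup_{z\geq0}\big(C|x-x'|z-4\kappa t^2z^2\big)\leq\frac{C\eta}{t}|x-x'|^2.$$

\emph{Two distant points.} If $t=t'$ and $|x-x'|>\delta t$, then nonnegativity and \eqref{eq:support} give
$$\langle\alpha-\alpha',\xi-\xi'\rangle\leq\langle\alpha,\xi\rangle+\langle\alpha',\xi'\rangle\leq C\eta t\leq\frac{C\eta}{\delta^2t}|x-x'|^2.$$
Taking $\eta$ small proves (b) in both cases.

\emph{Invariance of the cells.} Let $i$ be active. If $\alpha_i$ were $0$, the signs of the off-diagonal entries of $\Gamma$ would give $\zeta_i\leq-\beta_i<0$, contradicting \eqref{eq:kkt}. So $\alpha_i>0$ and $\zeta_i=0$. By \eqref{eq:transport}, all active functions $w_i$ have the same derivative $(2\lambda+\kappa/t)w$ along a trajectory. Their maximum $w$ is therefore differentiable along it, with this derivative.

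Suppose that $\xi_i=0$ at some time. At all nearby times $\alpha_i>0$ by continuity, so $\zeta_i=0$, and \eqref{eq:transport} becomes $\dot\xi_i=-\xi_i/(\eta t)$. Thus $\xi_i$ vanishes at all nearby times. The set of times at which $i$ is active is open and closed, which proves (c).
\end{proof}

We now fix $\eta$. The next lemma is the estimate that prevents points from collapsing.

\begin{lmm}
\label{lmm:contract}
There is $\theta=\theta(d,\mu)\in(0,1)$ such that any two trajectories of $Z$ satisfy
$$|x(t)-x'(t)|\geq c\,(t/t_0)^{1-\theta}\,|x(t_0)-x'(t_0)|,\qquad0<t\leq t_0.$$
\end{lmm}
\begin{proof}
Put $\Delta=|x-x'|^2$ and
$$H=\frac{\Delta+w+w'}{\sqrt{ww'}}-2=\frac{\Delta+(\sqrt w-\sqrt{w'})^2}{\sqrt{ww'}}.$$
Thus $1+H/2$ is the hyperbolic cosine of the distance between $(x,\sqrt w)$ and $(x',\sqrt{w'})$ in the upper half-space. We have $2\kappa t^2\leq w\leq2t^2$, and $w(\cdot,t)$ is $Ct$-Lipschitz, so $\sqrt{w(\cdot,t)}$ is $C$-Lipschitz. Hence
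\begin{equation}
c\,\Delta/t^2\leq H\leq C\Delta/t^2.
\label{eq:H}
\end{equation}

Use Lemma~\ref{lmm:system}(c), the identity $w_i'-w_i=w'-w+\xi_i-\xi_i'$, and the nonnegativity of $\alpha$ and $\alpha'$. This gives
\begin{align*}
\dot\Delta&=\sum_i2\alpha_i\langle v_i,x'-x\rangle+\sum_i2\alpha_i'\langle v_i',x-x'\rangle\\
&\leq\lambda(\Delta+w'-w)+\lambda'(\Delta+w-w')+\langle\alpha-\alpha',\xi-\xi'\rangle.
\end{align*}
By Lemma~\ref{lmm:field}(b) and (c), it follows that
\begin{align*}
\frac d{dt}(\Delta+w+w')&\leq\Big(\lambda+\lambda'+\frac\kappa t\Big)(\Delta+w+w')-\frac{\kappa\Delta}{2t},\\
\frac d{dt}\sqrt{ww'}&=\Big(\lambda+\lambda'+\frac\kappa t\Big)\sqrt{ww'}.
\end{align*}
The terms containing $\lambda$ and $\lambda'$ cancel in the derivative of the quotient. By \eqref{eq:H},
$$\dot H\leq-\frac{\kappa\Delta}{2t\sqrt{ww'}}\leq-\frac{2\theta}tH$$
for some $\theta\in(0,1)$. So $H(t)\geq(t_0/t)^{2\theta}H(t_0)$, and \eqref{eq:H} gives the claim.
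\end{proof}

\subsection{End of the proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas~\ref{lmm:labels} and~\ref{lmm:first}, $\hat m=m$ and $(\hat V_i)$ is a smooth simple partition. A smooth ambient isotopy carries it onto $(V_i(t_0))$, moving points by at most $Ct_0$. Its final map is a compactly supported diffeomorphism, hence bi-Lipschitz. It remains to carry $V_i(t_0)$ onto $\overline{M_i}$.

For $0<t\leq t_0$, let $\Psi_t$ be the flow of $Z$ from time $t_0$ to time $t$. By Lemma~\ref{lmm:field}, it is a homeomorphism, equal to the identity on $\{d_K\geq3t_0\}$, with
$$\Psi_t(V_i(t_0))=V_i(t),\qquad|\Psi_t(x)-\Psi_s(x)|\leq C|t-s|.$$
So $\Psi_t$ converges uniformly to a continuous map $\Psi_0$ as $t\to0$.

Let $x\neq x'$ and put $z=\min(|x-x'|/t_0,1)$. Lemma~\ref{lmm:contract} at time $t=ut_0$ gives
$$|\Psi_0(x)-\Psi_0(x')|\geq t_0\big(c\,u^{1-\theta}z-Cu\big)\qquad\text{for all }u\in(0,1].$$
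We may assume $c\leq C$ and choose $u^\theta=cz/(2C)$. After renaming the constant, we obtain
$$|\Psi_0(x)-\Psi_0(x')|\geq c\,t_0z^{1/\theta}.$$
In particular $\Psi_0$ is injective. It is proper, and its image is dense because it is a uniform limit of surjections. So it is a homeomorphism of $\R^d$, and its inverse is H\"older on bounded sets.

In the other direction, $Z(\cdot,t)$ is $L/t$-Lipschitz for some $L=L(d,\mu)$. For $|x-x'|\leq t_0$, Gr\"onwall's lemma gives
$$|\Psi_0(x)-\Psi_0(x')|\leq t_0(u^{-L}z+Cu).$$
Choosing $u=z^{1/(1+L)}$ shows that $\Psi_0$ is H\"older on bounded sets.

Finally, if $x\in V_i(t_0)$, then $\Psi_t(x)$ is within $2t$ of $M_i$ by Lemma~\ref{lmm:system}(b). So $\Psi_0(V_i(t_0))\subset\overline{M_i}$. The sets $\Psi_0(V_j(t_0))$ cover $\R^d$, and $M_i\cap\overline{M_j}=\emptyset$ for $j\neq i$. Hence the closed set $\Psi_0(V_i(t_0))$ contains $M_i$, and it equals $\overline{M_i}$. Concatenating the two isotopies completes the proof, since $t_0=r/\tau$.
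\end{proof}

\begin{proof}[Proof of Corollary \ref{crl:geo}]
Theorem~\ref{thm:main} with $P=K$ gives the local models. Suppose that $x$ lies in $k$ closed regions. Lemma~\ref{lmm:cores} gives points $p_1,\dots,p_k$ within $t/\mu$ of $x$ and at least $2t$ apart. Then
$$2k(k-1)t^2\leq\sum_{i<j}|p_i-p_j|^2\leq k\sum_i|p_i-x|^2\leq k^2t^2/\mu^2,$$
so $\mu\leq\mu_k$. This proves (i). Statement (ii) follows because $\mu_3=\sqrt3/2$ and $\mu_k$ decreases with $k$.

For (iii), take $P=K$ and $r=\tau R/2$. Theorem~\ref{thm:main} applies to both $K$ and $K'$, with the same partition $(\hat V_i)$. Finiteness follows because the compact subsets of $[0,1]^d$ form a totally bounded space for $d_H$.
\end{proof}

\section{Proof of Theorem \ref{thm:stat}}
\label{app:stat}
It suffices to combine Theorem~\ref{thm:main} with the following lemma. It is a variant of Theorem~1 of \citet{Henneuse}, and we include the short argument.

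\begin{lmm}
\label{lmm:hist}
Let $\mu\in(0,1]$, $r<R$ and $\omega(2r)\leq l/8$. For every $f\in\F$, we have $d_H(P,D_f)\leq r$ with at least the probability stated in Theorem~\ref{thm:stat}.
\end{lmm}
\begin{proof}
There are at most $n$ cubes, and each contains at least $nh^d/2^d$ design points. With the stated probability, the average of the noise over every cube is therefore at most $l/8$ in absolute value. We work on this event.

If a centre $x$ is at distance more than $r$ from $D_f$, then $B(x,r)$ lies in one region. Two averages within it differ by at most $\omega(2r)+l/4<l/2$, so $x\notin P$.

Now let $y\in D_f$, let $x$ be the centre of its cube, and let $i,j$ be as in \textbf{A4}. By Lemma~\ref{lmm:cores}(a), some point of $M_i(2\sqrt d\,h)$ is within $r/2$ of $y$. The cube containing this point lies in $M_i\cap B(x,r)$. The same holds for $j$. The averages over these two cubes differ by at least $l-2\omega(2r)-l/4\geq l/2$, so $x\in P$.
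\end{proof}

\section{Proof of Theorem \ref{thm:imp}}
\label{app:imp}
For $0\leq\delta\leq0.01$, consider the four rectangles
\begin{align*}
&(0.1,0.2]\times(0.4,0.5],&&(0.2,0.3]\times(0.4,0.5],\\
&(0.1,0.2+\delta]\times(0.5,0.6],&&(0.2+\delta,0.3]\times(0.5,0.6].
\end{align*}
Let $F_\delta$ take the values $2l$, $4l$, $6l$ and $8l$ on them, and $0$ elsewhere in the plane. Its jump set $K_\delta$ is the union of their boundaries.

Consider a point at distance less than $1/25$ from $K_\delta$, and not on it. If it is outside the union of the rectangles, whose closure is a square, it has a single nearest point. If it is inside a rectangle, its nearest points lie on one side or on two perpendicular sides. In all cases $|\nabla_{K_\delta}|\geq1/\sqrt2$.

Let $u(x)$ be the distance from $(x_1,\dots,x_{d-1})$ to $(1/2,\dots,1/2)$, and put $f_\delta(x)=F_\delta(u(x),x_d)$. The set $D_{f_\delta}$ is obtained by rotating $K_\delta$ about an axis (by reflecting it if $d=2$). A point at distance less than $1/25$ from $D_{f_\delta}$ is off the axis, so its nearest points lie in its own meridian half-plane. Hence $\reach_{1/\sqrt2}(D_{f_\delta})\geq1/25$. The other assumptions are immediate, so $f_\delta\in\F$.

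The signals $f_0$ and $f_\delta$ differ only where $0.2<u(x)\leq0.2+\delta$. For $\delta>0$ small enough, this set contains no design point, and the two laws coincide.

Four regions of $f_0$ meet along $\{u=0.2,\ x_d=0.5\}$. At most three regions of $f_\delta$ meet at any point. A point where $k$ sheets meet has a neighbourhood in the jump set homeomorphic to the product of $\R^{d-2}$ with a cone over $k$ points. Its local homology in degree $d-1$ has rank $k-1$. Rank $3$ occurs in $D_{f_0}$ but not in $D_{f_\delta}$, so these sets are not homeomorphic. An estimate can be homeomorphic to at most one of them, which gives the bound $1/2$.\qed

\section{Proofs of Propositions \ref{prp:lower} and \ref{prp:triple}}
\label{app:mult}
\begin{proof}[Proof of Proposition \ref{prp:lower}]
\emph{A compact example.} Regard $\mathcal Y_k$ as a partition of $\R^d\cup\{\infty\}$. Apply an inversion whose centre lies on none of the hyperplanes $(e_i-e_j)^\perp$, and then a similarity, so that the interface $K$ lies in $[1/4,3/4]^d$. Each region is an intersection of $k-1$ open balls or exteriors of balls. By conformality, the inner unit normals of any two of its $k-1$ bounding spheres have inner product $1/2$ wherever these spheres meet. The set $T_k(K)$ is a round sphere of dimension $d+1-k$. Let $f=2li$ on $M_i$, and extend $f$ to $K$ so that \textbf{A2} holds.

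\emph{Perturbations.} Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. For $z\in T_k(K)$, let $\nu_z$ be the outward radial unit vector of this sphere at $z$. For small $\delta,s>0$, put
$$F_z(x)=x+\delta s\,\chi\big((x-z)/s\big)\nu_z,\qquad f_z=f\circ F_z^{-1}.$$
Then $F_z$ is a diffeomorphism with $\|DF_z-\mathrm{Id}\|\leq C\delta$. The signals $f_z$ and $f$ agree outside $B(z,s)$, and
$$d_H\big(T_k(D_{f_z}),T_k(D_f)\big)\geq\delta s.$$

We check \textbf{A3}. Let $x\in F_z(M_i)$ be at distance less than $R$ from $F_z(K)$. Each nearest point $p$ lies on the image of one of the spheres bounding $M_i$, and the open ball of centre $x$ and radius $|x-p|$ avoids that image. So $(x-p)/|x-p|$ is its inner normal at $p$. This vector is within $C\delta$ of the inner normal of the sphere itself at $F_z^{-1}(p)$.

The points $F_z^{-1}(p)$ are within $CR$ of one another. By compactness, two of the unit vectors therefore have inner product at least $1-o(1)$ if they come from the same sphere, and at least $1/2-o(1)$ otherwise. Here $o(1)\to0$ as $(R,\delta)\to0$, uniformly in $z$ and $s$. Any convex combination of these vectors has squared norm at least
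$$\frac12+\frac1{2(k-1)}-o(1)=\mu_k^2-o(1).$$
For fixed small $R$ and $\delta$, the signal $f$ and all the $f_z$ thus belong to $\F$.

\emph{Testing.} Let $k\leq d$. Choose a set $\mathcal Z\subset T_k(K)$ of at least $c/s$ points, pairwise more than $2s$ apart. For $s\geq1/N$, each ball $B(z,s)$ contains at most $Cns^d$ design points. Since the balls are disjoint,
$$\chi^2\Big(\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\mathbb P_{f_z},\ \mathbb P_f\Big)\leq\frac1{|\mathcal Z|}\exp\big(Cl^2ns^d/\sigma^2\big).$$
This tends to $0$ if $s$ is a small constant times $(\log n/n)^{1/d}$. An estimator with loss below $\delta s/2$ would distinguish $f$ from all the $f_z$. The usual reduction to testing \citep[Chapter 2]{Tsybakov} gives the lower bound.

For $k=d+1$, take a single point $z$ and $s=1/N$. The divergence then stays bounded, which gives the lower bound $n^{-1/d}$.
\end{proof}

Proposition~\ref{prp:triple} rests on the following lemma, which holds for every $\mu>0$.

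\begin{lmm}
\label{lmm:triple}
Let $K$ be a separating compact set with $\reach_\mu(K)\geq R$. If $s<R$ and $B(x,s)$ meets three regions, then some point of $T_3(K)$ is within $s/\mu$ of $x$.
\end{lmm}
\begin{proof}
The ball is connected and covered by the closed regions. So it meets $\overline{M_i}\cap\overline{M_j}$ for at least two different pairs $\{i,j\}$. Let $K_1$ be the interface of one such pair, and let $K_2$ be the union of the interfaces of all the other pairs of regions. Then $K=K_1\cup K_2$ and $K_1\cap K_2\subset T_3(K)$. The function $g=\max(d_{K_1},d_{K_2})$ satisfies $g(x)\leq s$.

Let $0<\mu'<\mu$, and let $y$ minimize $g(y)+\mu'|y-x|$. Then $g(y)\leq s$ and $|y-x|\leq s/\mu'$. Suppose that $g(y)>0$. If the two distances differ at $y$, moving towards the farther set decreases $g$ at unit rate. If they are equal, both equal $d_K(y)$. By \eqref{eq:grad}, moving at unit speed in the direction $-\nabla_K(y)$ then decreases both at rate at least $\mu$. Either case contradicts minimality. So $y\in K_1\cap K_2$, and we conclude by letting $\mu'\to\mu$.
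\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:triple}]
For large $n$, Lemmas~\ref{lmm:hist} and~\ref{lmm:labels} show that, with probability at least $1-2/n$, we have $\hat m=m$ and $M_i(5r)\subset A_i\subset M_i$ for all $i$. On this event, Lemma~\ref{lmm:cores}(a) gives $T_3(D_f)\subset\tilde T_3$. By Lemma~\ref{lmm:triple}, every point of $\tilde T_3$ is within $5r/\mu^2$ of $T_3(D_f)$. The risk is therefore at most $5r/\mu^2+2/n$.
\end{proof}
\end{document}
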